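# Arbitrary Unicast Traffic on Wireless Trees of Degree at Most Three: Exact Finite-Field Capacity and a Constant Gap for Equal-SNR Gaussian Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattice codes let two end users exchange messages over a chain of relays at nearly the rate of a single link. We ask what such a network can carry when every node has a message for every other node. The nodes are full-duplex and form a tree, and each hears the sum of its neighbors' signals.

For noiseless addition over a finite field, we determine the capacity region of every tree of maximum degree at most three. The same formula holds on trees of any degree, provided the net traffic does not circulate at any node of degree four or more. This covers any mixture of equal-rate two-way sessions and traffic to and from one gateway.

Under the same conditions, the formula describes the Gaussian network of maximum degree $D$ to within $2\log D$ bits per node when all links have the same signal-to-noise ratio (SNR). If the SNRs differ by a factor of at most $\rho$, the gap is at most $2\log D+\log\rho+\frac12\log5$. Neither gap depends on the number of nodes or sessions. On lines, the results extend to arbitrary multicast traffic. The region is in general smaller than the cut-set region, and its inequalities can involve arbitrarily distant nodes.

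## I. Introduction

A relay that decodes the sum of two lattice codewords can serve two opposite flows with one transmission [2], [3]. Song, Devroye, Shao and Ngo [1] carried this idea to several hops. They came within $\frac12\log3$ bit of the symmetric capacity of the two-relay line, and asked whether the two directions can be kept from interfering with each other.

In a larger network, sessions begin and end at the relays, overlap only in part, and meet at junctions. Each transmission is also heard by neighbors that do not want it. The general form of the question is then *which flows interfere, and by how much?* This is a multiple-unicast problem with broadcast, superposition and feedback. We solve it for a class of networks of unbounded size whose links have comparable strength.

**Past work.** For multicast traffic, the cut-set bound is tight in linear finite-field networks. In Gaussian networks it is achievable to within a gap that grows with the network size [5], [6]. For multiple unicast, [14] gives approximations within a logarithmic factor for several classes of reciprocal networks.

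Sharper results are known with a single relay. They cover the deterministic multi-pair two-way relay channel [7], the deterministic Y-channel [8], and small stars in which the relay has its own messages [10]. These results allow unequal link strengths.

For several hops, capacity regions are known for lines with node constraints or certain broadcast channels, but without superposition [11], [12]. With superposition, Ren, Goseling, Weber and Gastpar [13] found the best common rate of bidirectional sessions on a line under specified transmission modes. We know of no earlier characterization of the whole capacity region for arbitrary traffic on arbitrarily long lines with superposition, or on multi-hop trees.

**Contributions.** We give an explicit function $\lambda(\mathbf R)$ of the rates and prove the following.

- On a finite-field tree of degree at most three, $\mathbf R$ is achievable if and only if $\lambda(\mathbf R)\le\log|\mathbb F|$. The same holds for any degree when the net traffic is acyclic at the nodes of degree four or more (Theorem 9).
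- Under the same conditions, $\lambda$ describes the Gaussian network to within a gap that depends only on the degree and on the spread of the link SNRs (Theorem 10).
- On every finite-field tree we find the exact sum capacity, and the whole region to within a factor of two (Theorem 11). On lines we solve arbitrary multicast traffic (Theorem 12).

Our converses hold for nonlinear and fully adaptive codes.

The region is shaped by overheard signals. A busy relay cannot separate an overheard signal from the flow it carries, so it must forward the two together. The overheard signal then travels *against* that flow until it meets spare capacity. We account for this effect exactly. The two main tools are an entropy argument that extracts an allocation of dimensions from an arbitrary code (Lemma 7), and a filtering step that joins separately designed single-node codes into a code for the tree (Lemma 8).

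We borrow several ingredients. Combining messages in pairs and in cycles at one relay comes from [8], [9]. Bounds by decoding in an acyclic order are standard in index coding [16]. Decoding sums is compute-and-forward [4], and reducing powers until the amplitudes have integer ratios comes from [1].

**Outline.** Section II gives notation and technical lemmas, and Section III gives the channel model. Section IV treats a single node. Section V proves the main theorems. Section VI extends them to unrestricted traffic and to multicast on lines, and Section VII concludes.

## II. Preliminaries on lattice codes and notation

### A. Notation

Logarithms are base 2, and $[x]^+=\max(x,0)$. The network is a tree with $K\ge2$ nodes and maximum degree $D$. The set of neighbors of node $k$ is $\partial k$. Each edge $\{k,m\}$ gives two *links*, $(k,m)$ and $(m,k)$. For $i\in\partial k$, *branch* $i$ is the component containing $i$ after $k$ is deleted. A *turn* is a triple $(i,k,j)$ with distinct $i,j\in\partial k$.

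Sequences of blocks are written as power series in the delay $z$, that is, as elements of $\mathbb F[[z]]$. A matrix over $\mathbb F[[z]]$ is a causal filter. A square matrix has a causal inverse if its constant term is invertible.

### B. Lattice codes

We use lattice codes only through the following result of Nazer and Gastpar.

**Lemma 1** ([4, Theorems 1 and 5 and their proofs]). *Consider finitely many unit-power transmitters and finitely many receivers. Receiver $k$ observes $\sum_jh_{jk}X_j$ in Gaussian noise of unit variance. Fix integers $a_{jk}$, reals $\alpha_k$, $\epsilon>0$, and*

$$0<R<\min_k\ -\tfrac12\log\Big(\alpha_k^2+\sum_j(\alpha_kh_{jk}-a_{jk})^2\Big).$$

*There are a length $n$, an odd prime $p$, an integer $\kappa$ with $\kappa\log p\ge nR$, and a dithered nested lattice code with the following property. For any inputs $\mathbf v_j\in\mathbb F_p^\kappa$, with probability at least $1-\epsilon$, every receiver $k$ recovers $\sum_ja_{jk}\mathbf v_j$.*

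The guarantee holds for each fixed choice of inputs because the dithers make the effective noise independent of them.

### C. Technical lemmas

**Lemma 2.** *Let each link $(j,k)$ of a tree carry an element $G_{jk}$ of a group. There are group elements $L_k,T_j$ such that $L_kT_j=G_{jk}$ on every link.*

*Proof.* Form a bipartite graph with a transmitting and a receiving copy of each node, and one edge for each link. A cycle in this graph would give a closed walk in the tree that never backtracks. Hence the graph is a forest. Assign the identity to one vertex of each component and solve the equations outward. ∎

**Lemma 3** (supply–demand theorem [15]). *In a finite bipartite graph, put nonnegative supplies on one side and nonnegative demands on the other. The demands can be met by shipping along edges if and only if the total demand of every set is at most the total supply adjacent to it. If the data are integers, the shipments may be taken to be integers.*

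## III. Channel model

### A. Networks and codes

All nodes are full-duplex. In the *finite-field network* and the *Gaussian network*, respectively, node $k$ receives

$$Y_k=\sum_{j\in\partial k}X_j\ \in\mathbb F,\qquad\qquad Y_k=\sum_{j\in\partial k}X_j+Z_k\ \in\mathbb R .$$

The noises $Z_k\sim\mathcal N(0,N_k)$ are independent across nodes and time. Node $j$ has expected average power at most $P_j>0$. On a line of four nodes, this is the channel of [1].

In both models, arbitrary nonzero link gains reduce to unit gains. Indeed, Lemma 2 writes each gain as a transmitter factor times a receiver factor.

Let $S_{\min}$ and $S_{\max}$ be the smallest and largest link SNR $P_j/N_k$, and put $\rho=S_{\max}/S_{\min}$. For the Gaussian network define

$$C_+=\tfrac12\log\big(\rho(D+D^4S_{\max})\big),\qquad
C_-=\begin{cases}\big[\tfrac12\log(\tfrac1D+S_{\min})\big]^+,&\rho=1,\\[2pt] \big[\tfrac12\log(S_{\min}/4)\big]^+,&\rho>1.\end{cases}\tag{1}$$

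For the finite-field network put $C_+=C_-=\log|\mathbb F|$.

For each ordered pair $a\ne b$, node $a$ has an independent uniform message of rate $R_{ab}\ge0$ for node $b$. A channel input may depend on the node's own messages and all its past outputs. The nodes may share common randomness, which our scheme uses only for dithers. A tuple $\mathbf R$ is *achievable* if there is a sequence of codes whose rates tend to $\mathbf R$ and whose average error probability tends to zero.

### B. Traffic

Each message has a unique path. Define the following total rates:

- $s_k$ and $d_k$, for the messages that start and end at $k$;
- $r^k_{ij}$, for the messages that take the turn $(i,k,j)$;
- $d_{ik}$, for the messages that end at $k$ and arrive from $i$;
- $\ell_{ik}=d_{ik}+\sum_jr^k_{ij}$, for the messages that use the link $(i,k)$.

We drop the superscript $k$ when the node is clear.

The *net graph* at $k$ has vertex set $\partial k$, and an arc $i\to j$ whenever $r_{ij}>r_{ji}$. Call $\mathbf R$ **tame** if the net graph is acyclic at every node of degree at least four.

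If $D\le3$, every tuple is tame. On any tree, a tuple is tame if it is a sum of:

- a symmetric tuple, meaning $R_{ab}=R_{ba}$;
- arbitrary traffic between neighbors;
- arbitrary traffic to and from one gateway node.

The first two create no arcs. All arcs created by the third meet the branch that contains the gateway, so they form no cycle.

For tame $\mathbf R$, each net graph is either acyclic or a directed triangle. In the first case let $\theta_k=0$. In the second, let $\theta_k$ be the least value of $r_{ij}-r_{ji}$ over the three arcs. The *excess* of a turn is $e_{ij}=r_{ij}-r_{ji}-\theta_k$ if $i\to j$ is an arc, and zero otherwise. Define

$$U_k=\sum_{\{i,j\}}\max(r_{ij},r_{ji})-\theta_k=\sum_{\{i,j\}}\min(r_{ij},r_{ji})+2\theta_k+\sum_{i,j}e_{ij},\tag{2}$$

and, for each link,

$$b_{km}=s_k+U_k+U_m+d_m-\ell_{km}.$$

Say that the turn $(i,k,j)$ *opposes* the two links $(k,i)$ and $(j,k)$. For a set $\mathcal A$ of links, let $e(\mathcal A)$ be the total excess of the turns that oppose at least one link of $\mathcal A$. The function that governs capacity is

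$$\lambda(\mathbf R)=\max_{\mathcal A\neq\emptyset}\ \frac1{|\mathcal A|}\Big(\sum_{(k,m)\in\mathcal A}b_{km}-e(\mathcal A)\Big).\tag{3}$$

Scaling $\mathbf R$ preserves tameness and scales $\lambda$ by the same factor.

A *splitting* is a choice of $t^k_{ij}\in[0,e^k_{ij}]$ for every turn. Given a splitting, put

$$F_{km}=s_k+U_k-\sum_j\big(e^k_{mj}-t^k_{mj}\big).\tag{4}$$

**Lemma 4.** *For tame $\mathbf R$, we have $\lambda(\mathbf R)\le C$ if and only if some splitting satisfies*

$$F_{km}-\ell_{km}\le C-d_m-U_m+\sum_it^m_{ik}\qquad\text{on every link }(k,m).\tag{5}$$

*If the rates and $C$ are integers, the splitting may be taken integral. Every splitting that satisfies (5) also satisfies*

$$\ell_{km}\le F_{km}\le C,\qquad s_k+U_k\le C,\qquad d_k+U_k\le C.\tag{6}$$

*Proof.* Let the turn $(i,k,j)$ ship $t^k_{ij}$ to the link $(j,k)$, and the rest of its excess to the link $(k,i)$. Then (5) says that each link $(k,m)$ receives at least $b_{km}-C$. Lemma 3, with demands $[b_{km}-C]^+$, gives the first two claims.

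By (2),

$$U_k\ge\sum_ir^k_{im}+\sum_je^k_{mj},\qquad U_m\ge\sum_jr^m_{kj}+\sum_ie^m_{ik}.$$

The first inequality gives $F_{km}\ge\ell_{km}$. The second, together with (5), gives $F_{km}\le C$.

The arcs of positive excess at $k$ form an acyclic graph. Some neighbor $m$ therefore has no such arc leaving it, and then $s_k+U_k=F_{km}\le C$. Some neighbor $j$ has no such arc entering it, and then (5) on $(j,k)$ gives $d_k+U_k\le C$. ∎

## IV. Coding and bounds at a single node

### A. The code at one node

We first specify what each node should receive and send in blocks of $q$ field symbols. Section V shows how to produce these signals over the actual channel. Here rates are counted in symbols per block, and $\mathbf w_k\in\mathbb F[[z]]^{s_k}$ lists the messages of node $k$.

**Lemma 5.** *Let $\mathbf R$ be tame and integral, with $\lambda(\mathbf R)\le q$. Over any field, there are vectors $\boldsymbol\sigma_{jk}$ with entries in $\mathbb F[[z]]$, one for each link, and constant matrices not depending on the messages, such that the $q$-dimensional signals*

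$$\mathbf y_k=\sum_{j\in\partial k}\mathbf E_{jk}\boldsymbol\sigma_{jk},\qquad \mathbf x_k=\boldsymbol\Psi_k\mathbf w_k+z\,\boldsymbol\Phi_k\mathbf y_k\tag{7}$$

*have the following properties.*

1. *Every message for $k$ appears in coordinates of $\mathbf y_k$, delayed by fewer than $K$ blocks.*
2. *For each $i\in\partial k$,*
$$\mathbf x_k=\mathbf B_{ki}\boldsymbol\sigma_{ki}+z\,\mathbf Q_{ki}\boldsymbol\sigma_{ik}.\tag{8}$$
3. *All the matrices $\mathbf E_{jk}$ and $\mathbf B_{ki}$ have full column rank.*

*Proof.* Take an integral splitting that satisfies (5) with $C=q$. The stream $\boldsymbol\sigma_{jk}$ will have $F_{jk}$ coordinates. Of these, $\ell_{jk}$ are delayed symbols of the messages that use $(j,k)$. We call the others *stray* symbols and assume nothing about them.

*Reception:* Divide the coordinates of $\mathbf y_k$ into $d_k$ delivery coordinates, $U_k$ relay coordinates and $q-d_k-U_k$ spare coordinates. This is possible by (6). Each symbol intended for $k$ gets its own delivery coordinate.

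Write $u_{ij}$ for a symbol that takes the turn $(i,k,j)$. Following (2), fill the relay coordinates in three ways.

- For each pair $\{i,j\}$, use $\min(r_{ij},r_{ji})$ coordinates of the form $u_{ij}+u_{ji}$.
- At a triangle $1\to2\to3\to1$, use $\theta_k$ pairs of coordinates of the form $(u_{12}+u_{31},\ u_{23}+u_{31})$.
- For each turn, use $e_{ij}$ coordinates of the form $u_{ij}$, and *mark* $t_{ij}$ of them.

Add the stray symbols of $\boldsymbol\sigma_{jk}$ to distinct coordinates, chosen among the spare coordinates and the marked coordinates of turns leading to $j$. There is room by (5). Stray symbols from different neighbors may share a spare coordinate.

This defines $\mathbf E_{jk}$. Its columns are nonzero and have disjoint supports, so it has full column rank.

*Transmission:* Let $\mathbf x_k$ consist of $\mathbf w_k$, then the relay coordinates of $\mathbf y_k$ delayed by one block, then zeros. This fits by (6).

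The contribution of $\boldsymbol\sigma_{ik}$ to $\mathbf x_k$ is $z\mathbf Q_{ki}\boldsymbol\sigma_{ik}$, where $\mathbf Q_{ki}=\boldsymbol\Phi_k\mathbf E_{ik}$. Remove it. The $\sum_j(e_{ij}-t_{ij})$ unmarked coordinates of turns coming from $i$ vanish, so $F_{ki}$ of the first $s_k+U_k$ coordinates remain.

Outside a triangle pair, each symbol bound for $i$ now stands alone, because only symbols from $i$ were added to it. For $i=1,2,3$, a triangle pair becomes, respectively,

$$(u_{31},\,u_{23}+u_{31}),\qquad(u_{12}+u_{31},\,u_{31}),\qquad(u_{12},\,u_{23}).$$

In each case an invertible change of coordinates isolates the symbol bound for $i$. Let $\boldsymbol\sigma_{ki}$ be the $F_{ki}$ remaining coordinates after this change. Then (8) holds with $\mathbf B_{ki}$ of full column rank.

Finally, $\boldsymbol\sigma_{ki}$ depends only on $\mathbf w_k$ and on the streams $\boldsymbol\sigma_{jk}$ with $j\ne i$. On a tree, this defines all streams by induction from the leaves. Each message is delayed once at each relay on its path. ∎

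### B. Bounds at one node

Now consider any sequence of codes, of length $n$, that achieves $\mathbf R$. Appendix A moves the Gaussian noise to the transmitters. It shows that, given a variable $\omega$ independent of the messages, the network has the form

$$V_j=X_j+\bar Z_j,\qquad Y_k=\sum_{j\in\partial k}V_j,\qquad h(Y_k)-h(\bar Z_j)\le nC_+\quad(j\in\partial k).\tag{9}$$

The noises $\bar Z_j$ are independent across nodes and time, and independent of the messages and $\omega$. The finite-field network also has this form, with $\bar Z_j=0$ and with $h$ read as discrete entropy.

In information quantities, signals denote whole $n$-sequences. Everything is conditioned on $\omega$, which includes the common randomness. The normalized quantities below are bounded and finite in number. We pass to a subsequence on which they converge, and omit the $o(n)$ terms from Fano's inequality.

Fix a node $k$, and write $V=V_k$ and $Y=Y_k$. Define:

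- $\Omega_i$, the messages and noises $\bar Z$ that originate in branch $i$, with $\Omega_S=(\Omega_i)_{i\in S}$;
- $W$, the messages that originate at $k$, and $\Omega_0=(W,\bar Z_k)$;
- $A$, the messages wanted by $k$;
- $M_{ij}$, the messages that take the turn $(i,k,j)$.

Every signal in branch $j$ is a causal function of $\Omega_j$ and $V$. Hence every message wanted in branch $j$ can be decoded from $(V,\Omega_j)$. Put

$$J_{ki}=\tfrac1n\big(h(V\mid\Omega_i)-h(\bar Z_k)\big),\qquad\mu(S)=\tfrac1nI(V;\Omega_S\mid A).$$

The quantity $J_{ki}$ measures all the information that crosses the link $(k,i)$, whether wanted or not.

**Lemma 6.** *For every $i\in\partial k$,*

$$J_{ki}\ge s_k+\mu(\partial k)-\mu(\{i\}),\tag{10}$$

$$J_{ik}+d_k-d_{ik}+\mu(\partial k\setminus i)\le C_+.\tag{11}$$

*Proof.* Given $(W,\Omega_{\partial k})$, the current input of node $k$ is a function of the past of $V$. The chain rule gives $h(V\mid W,\Omega_{\partial k})=h(\bar Z_k)$. Therefore

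$$nJ_{ki}=I(V;A\mid\Omega_i)+I(V;\Omega_{\partial k}\mid\Omega_i,A)+I(V;W\mid\Omega_{\partial k}).\tag{12}$$

The first term is nonnegative. The second equals $n(\mu(\partial k)-\mu(\{i\}))$. The third equals $ns_k$ by decodability. This proves (10).

Let $S=\partial k\setminus i$. Given $(\Omega_0,\Omega_S)$, the current symbol of $Y-V_i$ is a function of the past of $Y$, or equivalently of the past of $V_i$. The pair $(\Omega_0,\Omega_S)$ is all the randomness on $k$'s side of the edge $\{i,k\}$. Hence

$$h(Y\mid\Omega_0,\Omega_S)=h(V_i\mid\Omega_0,\Omega_S)=nJ_{ik}+h(\bar Z_i).$$

By (9), it follows that $nC_+\ge nJ_{ik}+I(Y;\Omega_0,\Omega_S)$.

The variables $\Omega_0$ and $\Omega_S$ are independent. From $(Y,\Omega_0)$ one can compute $V$ and decode $A$. Thus

$$I(Y;\Omega_0,\Omega_S)\ge I(Y,\Omega_0;\Omega_S)\ge I(V,A;\Omega_S)=n\big(d_k-d_{ik}+\mu(S)\big).$$

This proves (11). ∎

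We need one more consequence of decodability. Let $j\notin S$, and let $\mathcal M$ be any collection of the groups $M_{ab}$. Then

$$\tfrac1nI(V;\Omega_j\mid\Omega_S,\mathcal M,A)\ \ge\sum_{i\in S:\ M_{ji}\notin\mathcal M}r_{ji}.\tag{13}$$

Indeed, the messages counted on the right belong to $\Omega_j$, are independent of the conditioning, and can be decoded from $(V,\Omega_S)$.

The next lemma shows that every code determines a splitting.

**Lemma 7.** *If the net graph at $k$ is acyclic, or is a directed triangle on three neighbors, there are $t_{ij}\in[0,e_{ij}]$ such that*

$$\mu(\partial k)-\mu(\{i\})\ge U_k-\sum_j(e_{ij}-t_{ij})\qquad\text{for all }i\in\partial k,\tag{14}$$

$$\mu(\partial k\setminus j)\ge U_k-\sum_ir_{ji}-\sum_it_{ij}\qquad\text{for all }j\in\partial k.\tag{15}$$

*Proof.* In this proof all information quantities are conditioned on $A$ and divided by $n$. The $\Omega_i$ remain independent under this conditioning.

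*Acyclic case:* Number the neighbors so that $r_{ij}\ge r_{ji}$ for $i<j$. Put $o_j=\sum_{l>j}r_{jl}$, so that $U_k=\sum_jo_j$. For $i<j$ define

$$\eta_{ij}=H(M_{ij}\mid V,\Omega_{>j}),\qquad t_{ij}=[\eta_{ij}-r_{ji}]^+.$$

Since $\eta_{ij}\le r_{ij}$, we have $t_{ij}\le e_{ij}$. For $i>j$ put $t_{ij}=0$.

To prove (14), expand

$$\mu(\partial k)-\mu(\{i\})=\sum_{j\ne i}I(V;\Omega_j\mid\Omega_i,\Omega_{>j}).$$

By (13), a term with $j<i$ is at least $o_j$, and a term with $j>i$ is at least $o_j+r_{ji}$. For $j>i$ there is a second bound. By independence of the branches and decodability of $M_{ij}$ from $(V,\Omega_j)$,

$$\begin{aligned}
I(V;\Omega_j\mid\Omega_i,\Omega_{>j})&=I(V,\Omega_i;\Omega_j\mid\Omega_{>j})\\
&\ge I(V;\Omega_j\mid\Omega_{>j})+I(M_{ij};\Omega_j\mid V,\Omega_{>j})\\
&\ge o_j+\eta_{ij}.
\end{aligned}$$

Such a term is therefore at least $o_j+r_{ji}+t_{ij}$. The whole sum is at least $U_k-o_i+\sum_{j>i}(r_{ji}+t_{ij})$, which is (14).

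To prove (15), let $\mathcal M=(M_{ij})_{i<j}$ and expand

$$\mu(\partial k\setminus j)=I(V;\Omega_{>j})+I(V;\mathcal M\mid\Omega_{>j})+\sum_{i<j}I\big(V;\Omega_i\mid\mathcal M,\Omega_{\{l>i\}\setminus j}\big).$$

The first term is at least $\sum_{l>j}o_l$, by the chain rule and (13). The second is at least $\sum_{i<j}(r_{ij}-\eta_{ij})$, by subadditivity of entropy. The last sum is at least $\sum_{i<j}(o_i-r_{ij})$, by (13). The total is at least $U_k-o_j-\sum_{i<j}\eta_{ij}$. Now $\eta_{ij}\le r_{ji}+t_{ij}$ gives (15).

*Triangle case:* Take an arc $i\to j$, and let $l$ be the third neighbor. By (2), $r_{ji}+r_{jl}+r_{li}=U_k-e_{ij}$. By (13),

$$\mu(\{i,l\})-\mu(\{i\})\ge r_{li},\qquad\mu(\partial k)-\mu(\{i,l\})\ge r_{ji}+r_{jl}.\tag{16}$$

Hence $\mu(\partial k)-\mu(\{i\})\ge U_k-e_{ij}$. One of the three arcs has zero excess, so $\mu(\partial k)\ge U_k$.

For each arc define

$$t_{ij}=\big[U_k-r_{ji}-r_{jl}-\mu(\{i,l\})\big]^+,$$

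and put $t_{ij}=0$ off the arcs. Then (15) holds by definition, and (16) gives $t_{ij}\le e_{ij}$. If $t_{ij}=0$, we have already proved (14). Otherwise,

$$\mu(\partial k)-\mu(\{i\})\ge U_k-\mu(\{i,l\})+r_{li}=U_k-e_{ij}+t_{ij}.\qquad∎$$

## V. Tree networks

The signals of Lemma 5 cannot be sent as they stand. Node $k$ would receive $\sum_j\mathbf x_j$ in place of $\mathbf y_k$. In that sum the streams occupy the wrong coordinates. They are also mixed with echoes of the outgoing streams $\boldsymbol\sigma_{kj}$, which node $k$ does not know individually. Causal filters remove both problems.

**Lemma 8.** *Let signals satisfy (7), (8) and the rank conditions of Lemma 5. There is a causal scheme for the finite-field network, with $q$ channel uses per block, in which each node $k$ knows block $\tau$ of $\mathbf y_k$ at the end of block $\tau$.*

*Proof.* Let $\mathbf B^+_{kj}$ be a constant left inverse of $\mathbf B_{kj}$. By (8) at node $k$,

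$$\boldsymbol\sigma_{kj}=\mathbf B_{kj}^+(\mathbf x_k-z\mathbf Q_{kj}\boldsymbol\sigma_{jk}).$$

Substituting into (8) at node $j$ gives

$$\mathbf x_j=\hat{\mathbf B}_{jk}\boldsymbol\sigma_{jk}+z\mathbf Q_{jk}\mathbf B^+_{kj}\mathbf x_k,\qquad\hat{\mathbf B}_{jk}=\mathbf B_{jk}-z^2\mathbf Q_{jk}\mathbf B_{kj}^+\mathbf Q_{kj}.\tag{17}$$

The echo is now a function of $\mathbf x_k$, which node $k$ knows.

Complete $\mathbf B_{jk}$ and $\mathbf E_{jk}$ to invertible constant matrices $[\mathbf B_{jk}\,|\,\mathbf B']$ and $[\mathbf E_{jk}\,|\,\mathbf E']$. The matrix $[\hat{\mathbf B}_{jk}\,|\,\mathbf B']$ has an invertible constant term. Thus

$$\mathbf G_{jk}=[\mathbf E_{jk}\,|\,\mathbf E']\,[\hat{\mathbf B}_{jk}\,|\,\mathbf B']^{-1}$$

belongs to $\mathrm{GL}_q(\mathbb F[[z]])$ and satisfies $\mathbf G_{jk}\hat{\mathbf B}_{jk}=\mathbf E_{jk}$. Lemma 2, applied in this group, gives causal filters with $\mathbf L_k\mathbf T_j=\mathbf G_{jk}$ on all links at once.

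Node $j$ transmits $\mathbf X_j=\mathbf T_j\mathbf x_j$. By (17), the output $\mathbf Y_k$ at node $k$ satisfies

$$\mathbf L_k\mathbf Y_k=\sum_{j\in\partial k}\mathbf G_{jk}\mathbf x_j=\mathbf y_k+z\Big(\sum_{j\in\partial k}\mathbf G_{jk}\mathbf Q_{jk}\mathbf B_{kj}^+\Big)\mathbf x_k.$$

Node $k$ subtracts the last term and obtains $\mathbf y_k$. By (7), block $\tau$ of $\mathbf x_k$ needs only block $\tau-1$ of $\mathbf y_k$. Induction on $\tau$ completes the proof. ∎

**Theorem 9.** *In the finite-field network on any tree, a tame tuple $\mathbf R$ is achievable if and only if*

$$\lambda(\mathbf R)\le\log|\mathbb F|.$$

*In particular, this inequality is the whole capacity region when $D\le3$. Linear codes with zero error suffice.*

*Proof.* *Converse:* Choose the splitting of Lemma 7 at every node. By (10) and (14) at node $k$, we have $J_{km}\ge F_{km}$. By (11) and (15) at node $m$,

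$$J_{km}+d_m+U_m-\ell_{km}-\sum_it^m_{ik}\le C_+.$$

Together these give (5) with $C=C_+$. By Lemma 4, $\lambda(\mathbf R)\le C_+$. This argument applies to both channel models.

*Achievability:* Measure rates in field symbols, so that $\lambda(\mathbf R)\le1$. First let $\mathbf R$ be rational, and choose $q$ with $q\mathbf R$ integral. Apply Lemmas 5 and 8 to $q\mathbf R$. Sending messages during $\beta$ blocks and running for $\beta+K$ blocks achieves $\frac{\beta}{\beta+K}\mathbf R$ without error. Let $\beta\to\infty$. The same $q$ and $\beta$ work over every field.

For real $\mathbf R$, fix at each acyclic node an order with $r_{ij}\ge r_{ji}$ for $i<j$. At each triangle, fix the orientation and an arc that attains $\theta_k$. The corresponding weak inequalities define a rational polyhedral cone of tame tuples, on which all $b_{km}$ and $e^k_{ij}$ are linear. The part of this cone with $\lambda\le1$ is a rational polyhedron that contains $\mathbf R$. Its rational points are dense in it, so $\mathbf R$ is achievable. ∎

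**Theorem 10.** *In the Gaussian network on any tree, a tame tuple $\mathbf R$ is achievable if $\lambda(\mathbf R)\le C_-$, and only if $\lambda(\mathbf R)\le C_+$. Moreover,*

$$C_+-C_-\le\begin{cases}2\log D,&\rho=1,\\ 2\log D+\log\rho+\frac12\log5,&\rho>1.\end{cases}\tag{18}$$

*Scaling any tame tuple with $\lambda(\mathbf R)\le C_+$ by $C_-/C_+$ makes it achievable, and lowers the total rate $s_k$ of each node by at most $C_+-C_-$.*

*Proof.* The converse was proved with Theorem 9. For achievability we may assume $C_->0$, since $\lambda(\mathbf R)\le0$ forces $\mathbf R=\mathbf0$ by (6).

Suppose all links have the same SNR $S$. Apply Lemma 1 with $h_{jk}=\sqrt S$ and $a_{jk}=1$ on the links, and zero elsewhere. The best $\alpha_k$ gives the rate $\frac12\log(1/|\partial k|+S)\ge C_-$.

If $\rho>1$, reduce each $P_j$ to an integer power of four, $P'_j\in(P_j/4,P_j]$. At receiver $k$, let $P'$ be the least reduced power among its neighbors. Take

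$$h_{jk}=\sqrt{P'_j/N_k},\qquad\alpha_k=\sqrt{N_k/P'},\qquad a_{jk}=\sqrt{P'_j/P'}.$$

The rate is $\frac12\log(P'/N_k)\ge C_-$. Each $a_{jk}$ is a power of two, so it is nonzero modulo the odd prime $p$.

In both cases, one lattice block provides $\kappa$ parallel uses of a finite-field network with nonzero gains, at any rate below $C_-$. By Lemma 2, these gains may be taken to be one. Fix $q$ and $\beta$, and run $\kappa$ copies of the code of Theorem 9. This takes $q(\beta+K)$ lattice blocks, so the error probability is at most $q(\beta+K)\epsilon$. Letting $\epsilon\to0$ and then $\beta\to\infty$ proves achievability.

For $\rho=1$, (18) follows from $D+D^4S\le D^4(1/D+S)$. For $\rho>1$, it follows from

$$\frac{\rho(D+D^4\rho S_{\min})}{\max(1,S_{\min}/4)}\le\rho D+4D^4\rho^2\le5D^4\rho^2.$$

The last assertion holds because $s_k\le C_+$ by (6). ∎

**Remark 1.** With equal SNRs, the gap is at most 2 bits on a line and at most 3.17 bits on a binary tree. For any fixed nonzero gains, $\rho$ stays fixed when all powers grow in proportion. Hence $\lambda\le1$ is the exact degrees-of-freedom region of every Gaussian tree with $D\le3$, with no genericity assumption on the gains.

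**Remark 2.** Although (3) has exponentially many terms, Lemma 4 tests $\lambda(\mathbf R)\le C$ with one maximum-flow computation. Also, reversing every session exchanges $b_{km}$ with $b_{mk}$ and reverses the turns. It therefore leaves $\lambda$ unchanged.

## VI. Extensions to unrestricted traffic and to multicast

Both results in this section hold for both channel models.

### A. Unrestricted traffic on any tree

For each edge, add the rates of all messages whose path contains at least one end of that edge. Let $\psi(\mathbf R)$ be the largest of these sums.

**Theorem 11.** *On any tree:*

1. *Every achievable tuple satisfies $\psi(\mathbf R)\le2C_+$.*
2. *Every symmetric tuple with $\psi(\mathbf R)\le2C_-$ is achievable.*
3. *Every tuple with $\psi(\mathbf R)\le C_-$ is achievable.*

*In particular, the sum capacity of the finite-field network is the maximum of $\sum R_{ab}$ subject to $\psi(\mathbf R)\le2\log|\mathbb F|$.*

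*Proof.* Lemma 6 and (13) do not need tameness. Combine (10) and (11) for both links of an edge $\{k,m\}$ and add. The right side is $2C_+$. On the left, node $k$ contributes

$$s_k+d_k-d_{mk}+\big(\mu(\partial k)-\mu(\{m\})\big)+\mu(\partial k\setminus m).$$

Expand the last two terms by the chain rule, using opposite orders of $\partial k\setminus m$. By (13), their sum is at least the total rate of the turns at $k$ that do not come from $m$. So node $k$ accounts for every message that visits $k$ and does not arrive from $m$. The same holds with $k$ and $m$ exchanged, which proves part 1.

A symmetric tuple is tame and has no excess. For such a tuple, $b_{km}$ is half the total rate of the messages that visit $k$ or $m$. Thus $\lambda=\psi/2$, which proves part 2.

Let $\mathbf R^{\mathsf T}$ be the reversed tuple. Part 3 follows by applying part 2 to $\mathbf R+\mathbf R^{\mathsf T}$. The sum capacity follows by applying part 2 to $(\mathbf R+\mathbf R^{\mathsf T})/2$. ∎

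### B. Multicast on a line

Consider the line $1\leftrightarrow2\leftrightarrow\cdots\leftrightarrow K$. Each message now has one source and any nonempty set of other nodes as destinations. As before, $s_k$ is the total rate that starts at $k$. Among the messages that start to the left of $k$, let:

- $d_k^+$ be the total rate wanted at $k$;
- $f_k$ be the total rate wanted somewhere to the right of $k$;
- $\hat f_k$ be the total rate counted in both.

Define $d_k^-$, $g_k$ and $\hat g_k$ in the same way for messages that start to the right of $k$. For unicast traffic, $\hat f_k=\hat g_k=0$.

**Theorem 12.** *Consider the inequalities*

$$f_i+\sum_{k=i+1}^{j}\big(g_k-\hat g_k+\hat f_k\big)+\sum_{k=i}^{j}\big(s_k+d^-_{k+1}\big)\le(j-i+1)\,C,\qquad1\le i\le j<K,\tag{19}$$

*together with their left–right mirror images. They are necessary for achievability with $C=C_+$, and sufficient with $C=C_-$. For the finite-field line, these $K(K-1)$ inequalities are the capacity region.*

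The proof is in Appendix B.

**Remark 3.** Let $K\ge4$, and take only the three sessions $1\to2$, $2\to K-1$ and $K-1\to K$. With $C=\log|\mathbb F|$, Theorem 12 reduces to the bound $C$ on each rate together with

$$R_{12}+R_{K-1,K}\le C+(K-4)\,(C-R_{2,K-1}).$$

The cut-set bound allows all three rates to equal $C$. In fact, if the middle session runs at full rate, the two outer sessions must share the capacity of a single link, however far apart they are.

The last session is overheard at node $K-2$. It is carried back against the middle flow and interferes at node 2. Each of the $K-4$ relays on the way can remove only as much of it as its spare capacity $C-R_{2,K-1}$ allows.

## VII. Conclusion

We determined the multiple-unicast capacity region of full-duplex finite-field trees of degree at most three, and characterized achievability for tame traffic on all trees. A single nested lattice code carries these results to Gaussian links, with a gap that depends only on the degree and the SNR spread. Opposite flows of equal rate share a relay at no extra cost. An unbalanced flow can carry overheard signals upstream, and (3) gives the exact price of this effect.

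Two cases remain open. When traffic circulates at a node of degree four or more, we determine the finite-field region only to within a factor of two. When link strengths differ widely, our Gaussian gap grows as $\log\rho$. Removing that term would require a region that depends on the individual link strengths.

## Appendix

### A. Moving the noise to the transmitters

We prove (9). At each time, write

$$Z_k=Z_k^\circ+\sum_{j\in\partial k}Z_{jk}$$

as a sum of independent centered Gaussians, where $Z_{jk}$ has variance $N_k/D$ and $Z_k^\circ$ has the remaining variance. Put $\nu_j=P_j/(D^2S_{\max})$. Then

$$\nu_j\sum_{k\in\partial j}\frac{D}{N_k}\le1.$$

By the Cauchy–Schwarz inequality, the covariance matrix of $(Z_{jk})_{k\in\partial j}$ minus $\nu_j\mathbf 1\mathbf 1^{\mathsf T}$ is positive semidefinite. We may therefore write $Z_{jk}=\bar Z_j+Z'_{jk}$, where $\bar Z_j\sim\mathcal N(0,\nu_j)$ is independent of the Gaussian vector $(Z'_{jk})_k$. Do this independently for every node and time.

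Let $\omega$ consist of the common randomness and all the variables $Z^\circ_k$ and $Z'_{jk}$. Given $\omega$, the output of node $k$ is equivalent to $\sum_j(X_j+\bar Z_j)$, which we rename $Y_k$.

For $j\in\partial k$ we have $P_j\le S_{\max}N_k$ and

$$\frac{N_k}{D^2\rho}\le\nu_j\le\frac{N_k}{D^2}.$$

The current noises are independent of the current inputs. So, whatever the correlation between the inputs, the average power of $Y_k$ is at most

$$\Big(\sum_{j\in\partial k}\sqrt{P_j}\Big)^2+\sum_{j\in\partial k}\nu_j\le N_k\Big(D^2S_{\max}+\frac1D\Big).$$

Conditioning on $\omega$ cannot increase entropy, and the Gaussian law maximizes entropy at a given power. Hence

$$h(Y_k\mid\omega)-h(\bar Z_j)\le\frac n2\log\big(\rho(D^4S_{\max}+D)\big)=nC_+.$$

Each differential entropy in Section IV-B is finite. It is bounded above by a power constraint and below by the entropy of a transmitter noise.

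### B. Proof of Theorem 12

Define $F^*_1=s_1$ and, for $1<k<K$,

$$F_k^*=s_k+\max\big(f_k,\ F^*_{k-1}+d_k^-+g_k-\hat g_k+\hat f_k-C\big).\tag{20}$$

Unrolling this recursion shows that (19) is equivalent to

$$F^*_k+d^-_{k+1}\le C\qquad(1\le k<K).\tag{21}$$

At an inner node $k$, call the two branches $L$ and $R$. Let $A$ contain all messages wanted at $k$. Let $M_{LR}$ and $M_{RL}$ contain the messages that pass through $k$ and are not wanted there. Their rates are $r_{LR}=f_k-\hat f_k$ and $r_{RL}=g_k-\hat g_k$.

*Converse:* Lemma 6 and (13) hold unchanged. For $i=R$, the first term of (12) is now at least $n\hat f_k$, since these messages belong to $A$ and are decoded in branch $R$. By (13),

$$\mu(\partial k)-\mu(\{R\})\ge r_{LR},\qquad\mu(\partial k)\ge r_{RL}.$$

Therefore

$$J_{k,k+1}\ge s_k+\hat f_k+\max\big(r_{LR},\ r_{RL}-\mu(\{R\})\big).$$

By (11), $\mu(\{R\})\le C_+-d^-_k-J_{k-1,k}$. Also $J_{12}\ge s_1$. Induction gives $J_{k,k+1}\ge F_k^*$ with $C=C_+$. Then (11) at node $k+1$ gives (21). The mirror inequalities follow in the same way.

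*Achievability:* By rational approximation and scaling, take the rates and $C=q$ to be integers. The stream on the link $(k,k+1)$ will have dimension $F_k^*$. Use the construction of Lemma 5 with the rates $r_{LR}$ and $r_{RL}$, and choose $t_{RL}$ by

$$e_{RL}-t_{RL}=\min\big(e_{RL},\ q-d_k^--F^*_{k-1}\big).$$

This is a valid choice by (21). Choose $t_{LR}$ by the mirror rule.

The stream from the left has $F^*_{k-1}-d^+_k-r_{LR}$ stray symbols. Since $U_k-e_{RL}=r_{LR}$, this number is at most $q-d_k^+-d_k^--U_k+t_{RL}$, so these symbols fit. The outgoing stream to the right has dimension

$$s_k+U_k-(e_{RL}-t_{RL})=F_k^*-\hat f_k.$$

The mirror statements also hold. One of $e_{LR},e_{RL}$ is zero, and the statements for that direction give $d_k^++d_k^-+U_k\le q$ and $s_k+U_k\le q$. An end node sends only its own messages, and its incoming stream fits by (21) or its mirror.

It remains to forward the $\hat f_k$ symbols that node $k$ has decoded and that are also wanted further right. Add them to $\mathbf x_k$, delayed by one block, along vectors that extend the columns of $\mathbf B_{k,k+1}$ to an independent set. This is possible because $F_k^*\le q$.

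These symbols become message coordinates of the rightward stream, which now has dimension $F_k^*$. They are also coordinates of $\boldsymbol\sigma_{k-1,k}$. So in (8) for the left neighbor they change only $\mathbf Q_{k,k-1}$. Treat the $\hat g_k$ symbols in the mirror way.

All the conclusions of Lemma 5 now hold. Lemma 8 gives the finite-field code, and the proof of Theorem 10 gives the Gaussian code. ∎
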